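\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\title{How Many Battery Thresholds Does a Robotaxi Fleet Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Af\`eche, Benjaafar, and Zhao (2026) found numerically that a robotaxi fleet loses
little when it acts on a few battery thresholds, and asked when such rules have
provable guarantees. We study this question in their stationary fluid model, where
each task uses one battery level, costs and times obey the triangle inequality, and
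vehicles may leave the depot partly charged. On every network and for every battery
range, one fleet-wide policy with $B$ battery bands and randomized thresholds retains
a fraction $1-O(\log B/B)$ of the optimal service at every location, with no extra
driving cost or vehicles. With deterministic thresholds that are common to all
locations and chosen without seeing the network, the fraction is
$1-O(\sqrt{\log B/B})$. We also prove a lower bound. Together, the results show that
the number of randomized bands needed to secure a share $1-\delta$ of optimal profit,
for $\delta<1/3$, on all instances with profit margin at least $m$ is $1/(\delta m)$,
up to a logarithmic factor. Finally, the best charge-oblivious policy loses at most
about half of gross revenue, and this bound is asymptotically tight.
\end{abstract}

\section{Introduction}

An electric robotaxi finishes a trip and must be told what to do next: take another
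passenger, drive empty to another zone, or return to the depot. The best instruction
depends on its state of charge (SoC). An optimal plan may therefore need a different
routing table for every zone and every battery reading. An operator would prefer to
divide the battery range into a few bands and keep one table per zone and band.

Af\`eche, Benjaafar, and Zhao \cite{ABZ} formulate this problem as a fluid linear
program and derive threshold properties of its solutions. They report two findings
that point in opposite directions. Ignoring SoC can reduce profit by an unbounded
factor. Yet on Manhattan data, a heuristic with two SoC thresholds recovers over
$80\%$ of the benefit of full charge awareness. They leave open the problem of
characterizing when threshold heuristics have approximation guarantees.

Three features make this difficult. First, a vehicle makes many decisions between
charges, and the error from rounding its SoC can be repeated at each one. Second,
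demand is limited at every location. A policy that is nearly optimal for one vehicle
at the optimal dual prices may send the whole fleet to the same few passengers.
Third, fares and distances can be very uneven, so a small share of the trips may
carry most of the profit.

We address three questions. Can a fixed number of thresholds be nearly optimal on all
networks? How quickly does the loss fall as thresholds are added? Which feature of a
market determines how many are needed?

\subsection{Main Results and Contributions}

We work in the base model of \cite{ABZ}, with battery levels $0,\dots,K$. Let
$V^\star$ be the optimal profit, $G^\star$ the corresponding revenue before driving
costs, and $m=V^\star/G^\star$ the profit margin.

\textbf{Guarantees for threshold policies.} We convert any solution into a policy with
$B$ bands that keeps a fraction $1-\varepsilon$ of the service at each location and
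uses no more cost or vehicle time. We obtain $\varepsilon=8\ln B/B$ when the
thresholds are redrawn at each decision (Theorem~\ref{thm:rand}). We obtain
$\varepsilon=12\sqrt{\ln B/B}$ with fixed thresholds that depend only on $K$ and $B$
(Theorem~\ref{thm:det}). Neither bound involves the number of locations, the battery
range, the fares, or a mixing time.

\textbf{Value of charge awareness.} For every $K\ge2B+4$ there are instances on which
any policy with $B$ repositioning tables per location loses at least
$\min\{V^\star/3,G^\star/(100B)\}$ (Theorem~\ref{thm:lower}). Theorem~\ref{thm:rand}
is therefore optimal up to its logarithm, and the margin determines how many bands are
needed in the worst case (Corollary~\ref{cor:count}). For the charge-oblivious
benchmark of \cite{ABZ} and $K\ge3$, the worst-case loss is between $1/2$ and
$K/(2K-1)$ of $G^\star$ (Proposition~\ref{prop:obl}).

\textbf{Scope.} The policies in Theorems~\ref{thm:rand} and~\ref{thm:det} launch
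vehicles at staggered SoC levels. The linear program in \cite{ABZ} allows this,
although the heuristics there launch only at full charge. Our constants are not
optimized: the two bounds are informative for $B\ge27$ and for $B$ above roughly
$1000$, respectively. They describe how the loss scales, and do not certify the
$24$-level case study in \cite{ABZ}.

\subsection{Related Work}

\textbf{Repositioning and electric fleets.} Fluid and convex relaxations give
guarantees for repositioning without batteries \cite{BFL,BDLY}. For electric fleets,
\cite{HMQW,RIAP} optimize models that track SoC, and \cite{VCM} determine asymptotic
fleet and charger requirements. The closest work is \cite{ABZ}, from which we take the
model, the benchmark, and the question. We also use its observation that a charging
cycle can be translated along the SoC axis at no cost. There it shows that launching
at full charge is optimal. We use it to spread vehicles over SoC levels.

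\textbf{Simple policies for finite-horizon control.} The SoC plays the role of a
remaining horizon. The bounds on counter memory in \cite{CI} and on stationary
policies in \cite{LWY} depend on the number of states, and bounds for state
abstraction \cite{AHL} grow with the effective horizon. Maturity randomization
\cite{BET,Carr} replaces a deadline by random phases. The papers \cite{JPR,Krylov,ZO}
bound the cost of holding an action fixed, under regularity assumptions on the
dynamics. Our smoothing step is a primal analogue of the mollification used by Krylov
\cite{Krylov}, and reading a policy off an occupation measure is classical
\cite{Altman}. The added requirement here is that a single policy reproduce the
service at every location at once, with an error independent of the number of
locations.

\textbf{Vehicle routing.} The upper bound in Proposition~\ref{prop:obl} is a fluid
version of iterated tour partitioning and its radial bound, due to Haimovich and
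Rinnooy Kan \cite{HR}. The averaging in Lemma~\ref{lem:compress} follows the shifting
technique of \cite{HM}.

\section{Model and Problem Formulation}\label{sec:model}

\subsection{Model Primitives}

There is a finite set $\N$ of locations, a depot $D$, and a fleet of size $S$.
Requests arrive at $i$ at rate $\lambda_i\ge0$ and have destination $j$ with
probability $p_{ij}$. The matrix $p$ is irreducible with positive diagonal. A served
trip earns $r_{ij}\ge0$ net of operating cost. An empty move costs $c_{ij}>0$, and any
move takes time $t_{ij}>0$. Both $c$ and $t$ satisfy the strict triangle inequality on
distinct points of $\N\cup\{D\}$. They need not be symmetric.

A vehicle at $i\in\N$ chooses from the set $\A_i$ of the following actions: serve a
request, move empty to some $j\in\N$ (idling if $j=i$), or return to the depot. The
set $\A_D$ consists of launches to the locations $j\in\N$. Every action other than a
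return lowers the SoC by one level, and $K\ge2$. Charging takes a setup time
$\psi_1>0$ plus $\psi_2\ge0$ per level restored. We write $\A$ for the set of all
actions and $q_a$ for the distribution of the destination of action $a$.

\subsection{Problem Formulation}

For a vector of action rates $z\in\mathbb R_+^{\A}$, define two vectors indexed by
$\N$:
\[
\Out z(i)=\sum_{a\in\A_i}z(a),\qquad \In z(i)=\sum_{a\in\A}z(a)q_a(i).
\]
For weights $d_{ij}$ on moves, let $d(z)=\sum_{i,j}\sum_{a\in\A_i}z(a)q_a(j)d_{ij}$,
where $i$ and $j$ range over $\N\cup\{D\}$. This counts both occupied and empty moves.

A \emph{flow} is a summable sequence $x=(x_k)_{k\in\mathbb Z}$ in $\mathbb R_+^{\A}$
such that
\begin{equation}\label{eq:balance}
\In x_{k+1}=\Out x_k\qquad\text{for all }k.
\end{equation}
Here $x_k(a)$ is the rate of action $a$ at SoC $k$. A flow is \emph{on} $[k_0,k_1]$ if
it vanishes outside that interval. By \eqref{eq:balance}, it then has only launches at
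level $k_1$ and only returns at level $k_0$.

Let $\bar x=\sum_kx_k$ and let $F_i(x)$ be the total service rate at $i$. Gross revenue
is $G(x)=\sum_{i,j}F_i(x)p_{ij}(r_{ij}+c_{ij})$. Put $\tau_{ij}=t_{ij}+\psi_2$ for
$j\in\N$ and $\tau_{iD}=t_{iD}+\psi_1$. In steady state the levels restored equal the
levels consumed, so program (1) of \cite{ABZ} is
\begin{equation}\label{eq:lp}
V^\star=\max\bigl\{G(x)-c(\bar x):\ x\text{ is a flow on }[0,K],\
F_i(x)\le\lambda_i\ \forall i,\ \tau(\bar x)\le S\bigr\}.
\end{equation}
We assume $V^\star>0$, fix an optimal solution $x^\star$, and put $G^\star=G(x^\star)$
and $m=V^\star/G^\star$.

\begin{definition}[Band policies]
A flow $x$ on $[0,K]$ is a \emph{randomized $B$-band policy} if, for each $i\in\N$,
there are distributions $\pi_{i1},\dots,\pi_{iB}$ on $\A_i$, called \emph{tables}, and
distributions $\beta_i(\cdot\mid k)$ on $\{1,\dots,B\}$, stochastically nondecreasing
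in $k$, such that
\[
x_k(a)=\Out x_k(i)\sum_{b=1}^B\beta_i(b\mid k)\,\pi_{ib}(a),
\qquad a\in\A_i,\quad 1\le k\le K-1.
\]
It is a \emph{deterministic $B$-band policy} if each $\beta_i(\cdot\mid k)$ is a point
mass that does not depend on $i$.
\end{definition}

To run a randomized policy, draw a uniform number at each decision and take the
corresponding quantile of $\beta_i(\cdot\mid k)$. For each draw, this divides the SoC
range into at most $B$ intervals. Only the thresholds vary; the tables stay fixed.
In both classes a table may split vehicles among actions, as in \cite{ABZ}, and
vehicles keep no memory. The depot chooses launch levels and destinations freely.

\section{Guarantees for Threshold Policies}\label{sec:upper}

Call nonnegative weights $d$ a \emph{resource} if $d_{il}\le d_{ij}+d_{jl}$ for all
distinct $i,j,l\in\N\cup\{D\}$. Both $c$ and $\tau$ are resources.

\begin{definition}[Replica]
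A flow $y$ is an \emph{$\varepsilon$-replica} of a flow $x$ if
\[
(1-\varepsilon)F_i(x)\le F_i(y)\le F_i(x)\ \text{ for all }i\in\N,
\qquad d(\bar y)\le d(\bar x)\ \text{ for every resource }d.
\]
\end{definition}

An $\varepsilon$-replica of $x^\star$ on $[0,K]$ is feasible in \eqref{eq:lp}, and its
profit is at least
\begin{equation}\label{eq:profit}
V^\star-\varepsilon G^\star=(1-\varepsilon/m)V^\star.
\end{equation}

\subsection{Randomized Thresholds}

\begin{theorem}\label{thm:rand}
For every instance and every $B\ge2$, each flow on $[0,K]$ has an
$(8\ln B/B)$-replica that is a randomized $B$-band policy.
\end{theorem}

The construction first shortens the charging cycles. It removes a randomly placed
window of SoC levels and bridges the gap by direct empty moves. Every location loses
the same small share of its service. The freed range is then used to translate each
cycle by a Gaussian amount.

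A Gaussian kernel nearly factors through a grid of $B$ points. As a result, the action
proportions of the translated flow are, up to a very small error, mixtures of $B$
fixed tables. The rounding errors do not accumulate because the translated flow
itself satisfies \eqref{eq:balance}.

\subsection{Deterministic Thresholds}

\begin{theorem}\label{thm:det}
For every instance and every $B\ge2$, each flow on $[0,K]$ has a
$12\sqrt{\ln B/B}$-replica that is a deterministic $B$-band policy. Its thresholds
depend only on $K$ and $B$.
\end{theorem}

Here long bands alternate with bands of a single level. Within a long band the table
is frozen, and the fleet drifts away from a smoothed version of the plan. We let the
plan advance slightly faster than the fleet. The part of the plan left undone is then
nonnegative on every action, and it leads from where the vehicles are to where they
should be. By the triangle inequality, direct empty moves remove the whole drift at no
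greater cost. These moves take place in the single-level band.

Both constructions use a number of arithmetic operations and exponentials that is
polynomial in $|\N|$ and $K$. Given the flow, neither uses costs or fares.

\section{The Value of Charge-Awareness}\label{sec:value}

\subsection{How Many Bands Are Necessary}

The next result restricts only repositioning. Service, return, and launch decisions
may depend on the exact SoC. Let $w_{ijk}$ be the rate of empty moves from $i\in\N$ to
$j\in\N$ at level $k$.

\begin{theorem}\label{thm:lower}
Let $B\ge1$, $K\ge2B+4$, and $m_0\in(0,1)$. There are instances with range $K$ and
margin arbitrarily close to $m_0$ on which every feasible solution of the form
\begin{equation}\label{eq:rank}
w_{ijk}=\sum_{b=1}^BA_{ib}(k)\,\Pi_{ib}(j),\qquad A,\Pi\ge0,
\end{equation}
earns at most $V^\star-\min\{V^\star/3,\ G^\star/(100B)\}$.
\end{theorem}

Every $B$-band policy satisfies \eqref{eq:rank}. So do the repositioning and return
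heuristics of \cite{ABZ}, with $B=2$. A long battery range alone therefore does not
make those heuristics nearly optimal on all networks.

\begin{corollary}\label{cor:count}
For $\delta\in(0,1/3)$ and $m\in(0,1)$, let $B(\delta,m)$ be the least $B$ such that
every instance with margin at least $m$ has a feasible randomized $B$-band policy
earning at least $(1-\delta)V^\star$. Then
\[
\frac1{100\,\delta m}\ \le\ B(\delta,m)\ \le\
\Bigl\lceil\frac{16}{\delta m}\ln\frac8{\delta m}\Bigr\rceil .
\]
\end{corollary}

Thus a positive lower bound on the margin is enough for a fixed number of thresholds
to be nearly optimal. Without one, no fixed number works for all instances.

\subsection{The Charge-Oblivious Benchmark}

The benchmark of \cite{ABZ} launches at level $K$, returns only at level $0$, and uses
repositioning proportions that do not depend on SoC. Let $V^{\rm o}$ be its optimal
profit.

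\begin{proposition}\label{prop:obl}
(i) Every flow on $[0,K]$ has a charge-oblivious $\frac K{2K-1}$-replica. Hence
$V^{\rm o}\ge V^\star-\frac K{2K-1}G^\star$.

(ii) For all $K\ge3$, $m_0\in(0,1)$, and $\epsilon>0$, some instance with range $K$
and margin within $\epsilon$ of $m_0$ has
$V^{\rm o}\le(V^\star-G^\star/2)^++\epsilon G^\star$.
\end{proposition}

This locates the unbounded gap found in \cite{ABZ}. For large $K$, the ratio
$V^\star/V^{\rm o}$ can be unbounded at margins below one half, and is bounded at any
fixed margin above one half.

\section{Extensions}\label{sec:ext}

\subsection{Destination-Dependent Fulfillment and Depot Capacity}

Our constructions treat each service action separately. If there is one service action
per origin--destination pair, Theorems~\ref{thm:rand} and~\ref{thm:det} hold for every
pair, with the same proofs. The number of vehicles being charged is $d(\bar x)$ for
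the resource $d=\tau-t$. A replica therefore also meets any limit on charging capacity
that the original flow meets.

\subsection{Duration-Dependent Battery Consumption}

In Appendix A of \cite{ABZ}, a move to $j\in\N$ uses an integer number $e_{ij}\ge1$ of
levels, with $e_{il}\le e_{ij}+e_{jl}$ for $i\in\N\cup\{D\}$ and $j,l\in\N$. Service
requires enough charge for every possible destination. In that model $K$ measures the
precision of the battery reading and can be very large.

A shortcut need not save energy there, so we compare with a slightly smaller battery.
We also add a fixed safeguard to band policies. If a vehicle at $(i,k)$ draws an
infeasible action $a$, it draws $j$ from $q_a$. It moves empty to $j$ if $k\ge e_{ij}$,
and otherwise returns.

\begin{proposition}\label{prop:energy}
In this model, let $B\ge27$ and $H=\lceil3K\ln B/B\rceil$, and let $x$ be feasible with
range $K-2H\ge1$. With range $K$, some randomized $B$-band policy with the safeguard
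serves each location $i$ at a rate between $(1-13B^{-3})F_i(x)$ and $F_i(x)$. It uses
no more driving cost or vehicle time than $x$.
\end{proposition}

\section{Conclusion}

In the fluid robotaxi model with partial charging, the number of SoC bands needed for
near-optimal profit is bounded in terms of the profit margin and the desired accuracy
alone. For randomized thresholds we determined this number up to a logarithm. Two
questions remain. For deterministic thresholds, we place the worst-case loss, as a
share of gross revenue, between orders $1/B$ and $\sqrt{\log B/B}$, and we do not know
its exact order. We also do not know whether the guarantees survive when every vehicle
must be launched at full charge.

\appendix
\section{Proofs}

Inequalities, positive parts, and minima $\wedge$ of vectors are componentwise. We
write $z\in e^{\pm\rho}z'$ for $e^{-\rho}z'\le z\le e^\rho z'$. We write $z\preceq z'$
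if $z(a)\le z'(a)$ for every service action and $d(z)\le d(z')$ for every resource.
This relation is transitive, is preserved by nonnegative linear combinations, and
follows from $z\le z'$. Translates and averages of flows are flows.

\subsection{Auxiliary Results}

\begin{lemma}[Shortcuts]\label{lem:short}
Let $R\in\mathbb R_+^{\A}$ and $\mu,\mu'\in\mathbb R_+^{\N}$ satisfy
$\mu+\In R-\Out R=\mu'$. There is a nonnegative $Z\preceq R$ without service such that
$\Out Z=(\mu-\mu')^+$ and $\In Z=(\mu'-\mu)^+$. If $\mu$ and $\mu'$ have equal total
mass, $Z$ has no launches or returns.
\end{lemma}

\begin{proof}
Put weight $\sum_{a\in\A_i}R(a)q_a(j)$ on each arc $(i,j)$ of $\N\cup\{D\}$. The net
supply at $i\in\N$ is $\mu(i)-\mu'(i)$, and the supplies, including that of $D$, sum to
zero. Decompose these weights into cycles and simple paths, each path leading from a
node of positive supply to one of negative supply. Discard the cycles and replace each
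path by the direct empty action between its ends. By the triangle inequality, no
resource increases.
\end{proof}

\begin{lemma}[Clipping]\label{lem:clip}
Let $y$ be a flow and $k_0<k_1$. Define $y^\flat$ by keeping $y_k$ for $k_0<k<k_1$,
launching at level $k_1$ at rates $\In y_{k_1}$, and returning at level $k_0$ at rates
$\Out y_{k_0}$. Then $y^\flat$ is a flow on $[k_0,k_1]$ and
$\overline{y^\flat}\preceq\bar y$.
\end{lemma}

\begin{proof}
Balance is immediate. Apply Lemma~\ref{lem:short} to $\sum_{k\ge k_1}y_k$ with
$(\mu,\mu')=(0,\In y_{k_1})$, and to $\sum_{k\le k_0}y_k$ with
$(\mu,\mu')=(\Out y_{k_0},0)$. The resulting vectors are the new launches and returns.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Let $H\ge1$ be an integer with $2H+1\le K-1$. Every flow $x$ on $[0,K]$ has a
$\frac{2H+1}{K-1}$-replica on $[H,K-H]$.
\end{lemma}

\begin{proof}
Put $h=2H$. Arrange the levels $1,\dots,K-1$ in a circle, and consider its $K-1$
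windows of $h+1$ consecutive levels. For each window we construct a flow on an interval
of length at most $K-h$. Its total will be $\preceq\bar x$, and it will keep exactly
the service outside the window. Translating these flows into $[H,K-H]$ and averaging
proves the lemma, because each level lies in $h+1$ windows.

If the window wraps around and contains the top $u$ levels, clip $x$ to
$[h+1-u,K-u]$.

Otherwise the window is $\{u+1,\dots,u+h+1\}$. Apply Lemma~\ref{lem:short} to the sum
of $x_k$ over the window, with $\mu=\In x_{u+h+2}$ and $\mu'=\Out x_u$, to obtain $Z$.
Split $(x_k)_{k\le u}$ as $x'+x''$. Here $x'$ is generated by the mass $\mu\wedge\mu'$
starting at level $u$ and following the action proportions of $x$, without launches.
Then $x''\ge0$ and $\Out x''_u=\In Z$.

Keep $x$ above the window and place $Z$ at level $u+h+1$. Add $x'$ translated up by
$h+1$ and $x''$ translated up by $h$. At level $u+h+1$ the outflow is
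$\Out Z+\mu\wedge\mu'=\mu$. At level $u+h$ it is
$\Out x'_{u-1}+\Out x''_u=\In x'_u+\In Z$. Balance at the other levels is inherited.
The result is a flow on $[h,K]$ with the required properties.
\end{proof}

\begin{lemma}[Gaussian sums]\label{lem:theta}
Let $B\ge27$, $\Lambda=\ln B$, $\ell=K/B$, $\sigma^2=\ell^2\Lambda$, and
$H\ge3\ell\Lambda$. Put $\kappa_b=(b-\frac12)\ell$ and
$\Theta(u)=\sum_{b=1}^Be^{-2(u-\kappa_b)^2/\sigma^2}$. Then
$|\Theta'/\Theta|\le\rho:=3B^{-3}/K$ on $[H/2,K-H/2]$.
\end{lemma}

\begin{proof}
Let $\Theta_\infty$ be the same sum over all $b\in\mathbb Z$, and let
$C=\sqrt{\pi\Lambda/2}>2$. Poisson summation gives
\[
\Theta_\infty(u)=C\Bigl(1+2\sum_{n\ge1}(-1)^nB^{-\pi^2n^2/2}\cos(2\pi nu/\ell)\Bigr).
\]
Since $B\ge27$, we get $\Theta_\infty\ge0.99C$ and $|\Theta_\infty'|\le CB^{-4}/\ell$.

On each side, the omitted points $\kappa_b$ lie at distances at least
$\ell(\frac32\Lambda+j)$ from $u$, for $j=0,1,\dots$. The function
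$e^{-2v^2/\sigma^2}$ and the absolute value of its derivative both decrease for
$v\ge\sigma/2$. Hence $E=\Theta_\infty-\Theta$ satisfies
\[
E\le2B^{-9/2}\sum_{j\ge0}e^{-6j},\qquad
|E'|\le\frac{2B^{-9/2}}\ell\sum_{j\ge0}\Bigl(6+\frac{4j}\Lambda\Bigr)e^{-6j}
\le\frac{13B^{-9/2}}\ell .
\]
Thus $\Theta\ge0.9C$ and $|\Theta'|\le2.3\,CB^{-4}/\ell$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:upper}}

If the claimed error is at least $1$, the zero flow suffices. If $K-1\le B$, the given
flow suffices, with one band per level. We exclude these cases in both proofs.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
We have $B\ge27$. Use the notation of Lemma~\ref{lem:theta} with
$H=\lceil3\ell\Lambda\rceil$. Since $\ell>1$, $\Lambda>3$, and $K\ge29$,
\[
\frac{2H+1}{K-1}\le\frac{6\Lambda+3}B\cdot\frac{29}{28}\le\frac{7.25\Lambda}B .
\]
By Lemma~\ref{lem:compress}, it suffices to find a randomized $B$-band
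$13B^{-3}$-replica of a flow $x$ on $[H,K-H]$.

\emph{Step 1: smoothing.} Let $\gamma(u)=e^{-u^2/(2\sigma^2)}$ and
$\Gamma=\sum_{u\in\mathbb Z}\gamma(u)$. The sequence
\[
\hat y_k=\Gamma^{-1}\sum_s\gamma(k-s)x_s
\]
is a flow with total $\bar x$. Clip it to $[0,K]$ to get $\hat y^\flat$. Translates by
at most $H$ lose no service in the clipping. The others have total weight at most
$\gamma(H)\le B^{-9/2}$, because $\gamma(H+j)\le\gamma(H)\gamma(j)$ for $j\ge1$. So
$\hat y^\flat$ is a $B^{-9/2}$-replica of $x$.

\emph{Step 2: the tables.} Let $\phi(u)=e^{-u^2/\sigma^2}$ and
$W_b=\sum_s\phi(\kappa_b-s)x_s$. For $a\in\A_i$, define
\[
\pi_{ib}(a)=\frac{W_b(a)}{\Out W_b(i)},\qquad
\beta_i(b\mid k)\propto\phi(k-\kappa_b)\Out W_b(i).
\]
At locations that $x$ never visits, use any single table. As a function of $b$,
$\beta_i(b\mid k)$ is proportional to $e^{2k\kappa_b/\sigma^2}$ times a factor free of
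$k$. It has a monotone likelihood ratio, so it is stochastically nondecreasing in $k$.

Completing the square gives
\[
\sum_{b=1}^B\phi(k-\kappa_b)\phi(\kappa_b-s)=\gamma(k-s)\,\Theta\bigl(\tfrac{k+s}2\bigr).
\]
Put $\omega=\Theta/\Theta(K/2)$. At level $k$ and at each location, the policy
therefore chooses actions in the same proportions as
\begin{equation}\label{eq:y}
y_k=\Gamma^{-1}\sum_s\gamma(k-s)\,\omega\bigl(\tfrac{k+s}2\bigr)x_s .
\end{equation}

\emph{Step 3: the flow of the policy.} For $k\in[0,K]$ and $s\in[H,K-H]$, the point
$(k+s)/2$ lies in the interval of Lemma~\ref{lem:theta}. Hence
$y_k\in e^{\pm\rho K/2}\hat y_k$. For $0\le k<K$, \eqref{eq:balance} also gives
\[
\In y_{k+1}=\Gamma^{-1}\sum_s\gamma(k-s)\,\omega\bigl(\tfrac{k+s}2+1\bigr)\Out x_s
\ \in\ e^{\pm\rho}\Out y_k .
\]
Let $z$ be the flow that launches at rates $\In y_K$ at level $K$. At levels
$1\le k<K$ it uses the launch rates of $y_k$ and follows the policy. At level $0$ all
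vehicles return.

Downward induction gives $z_k\in e^{\pm\rho(K-k)}y_k$ for $1\le k<K$. Thus
$z\in e^{\pm2\rho K}\hat y^\flat$ at all levels, including $0$ and $K$. The flow
$e^{-2\rho K}z$ follows the same policy and lies between $e^{-4\rho K}\hat y^\flat$ and
$\hat y^\flat$. It is a replica of $x$ with error at most
$4\rho K+B^{-9/2}\le13B^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $\delta=\sqrt{\ln B/B}<1/12$, so that $B>900$. Define
\[
\ell=\Bigl\lceil\frac K{\lfloor B/2\rfloor}\Bigr\rceil,\quad
n=\lfloor K/\ell\rfloor,\quad w=\ell e^{2\delta},\quad\eta=\delta/w,\quad
H=\lceil\eta^{-1}\ln(1/\delta)\rceil .
\]
Then $2n\le B$, $3\le\ell\le3.01K/B$, $w\le3.6K/B$, and $2\ell\le H\le1.8K\delta+1$.
In particular $(2H+1)/(K-1)\le4\delta$. By Lemma~\ref{lem:compress}, it suffices to
find a deterministic $B$-band $8\delta$-replica of a flow $x$ on $[H,K-H]$.

\emph{Step 1: a smooth plan.} For real $u$ and $s$, let
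\[
y(u)=\sum_k\tfrac\eta2e^{-\eta|u-k|}x_k,\qquad
v(s)=\int_{s-1}^sy(u)\,du,\qquad M(s)=\Out v(s).
\]
Moving the argument by $h$ changes each of $y,v,M$ by a factor within $e^{\pm\eta|h|}$.
We have $\int y=\bar x$ and $\In y(u+1)=\Out y(u)$. It follows that
$\In v(s)=M(s-1)$ and, for $-\infty\le s'<s\le\infty$,
\begin{equation}\label{eq:div}
(\In-\Out)\int_{s'}^sy=M(s')-M(s),\qquad\text{where }M(\pm\infty)=0.
\end{equation}
Let $s_b=K-(b-1)w$ for $1\le b\le n$, with $s_0=\infty$ and $s_{n+1}=-\infty$. Put
$Y_b=\int_{s_{b+1}}^{s_b}y$ and $M_b=M(s_b)$. Since $s_n<2\ell$, a kernel centered in
$[H,K-H]$ has mass at most $e^{-\eta(H-2\ell)}\le2\delta$ outside $[s_n,K]$. Therefore
\begin{equation}\label{eq:cover}
\sum_{b=0}^nY_b=\bar x,\qquad\sum_{b=1}^{n-1}Y_b\ge(1-2\delta)\bar x .
\end{equation}

\emph{Step 2: a frozen table.} Fix $b\in\{1,\dots,n\}$ and write $v=v(s_b)$. The table
of block $b$ uses the action proportions of $v$ at each location. Let $z_0=v$. Let
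$z_{j+1}$ apply this table to the mass $\In z_j$ and have the same launch rates as $v$.

Since $\In v\in e^{\pm\eta}\Out v$, induction gives $z_j\in e^{\pm\eta j}v$. Also
$\int_{s_b-w}^{s_b}y\in e^{\pm\delta}wv$. As $\eta\ell\le\delta$ and
$\ell e^\delta=we^{-\delta}$, we obtain
\begin{equation}\label{eq:below}
\sum_{j=0}^{\ell-1}z_j\le Y_b .
\end{equation}
For $b<n$ we also obtain
\begin{equation}\label{eq:above}
\sum_{j=0}^{\ell-1}z_j\ge e^{-4\delta}Y_b,\qquad
\In z_{\ell-1}\le e^\delta M_b\le e^{2\delta}M_{b+1}.
\end{equation}

\emph{Step 3: joining the blocks.} Launch at rates $M_1$ at level $n\ell\le K$. By
\eqref{eq:div} and Lemma~\ref{lem:short}, these launches are $\preceq Y_0$. Block $b$
occupies the $\ell$ levels from $(n-b+1)\ell-1$ down to $(n-b)\ell$.

A vehicle cannot pass a level without acting. We therefore let a part
$\zeta_b\le M_b$ of the mass begin block $b$ one level early, with $\zeta_1=0$. Let
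$z'_j$ be the action vector at step $j$ of the mass $\zeta_b$ under the table of block
$b$, without launches. Put $z''_j=z_j-z'_j\ge0$. The vector $z'_0$ is executed at the
last level of block $b-1$. The first $\ell-1$ levels of block $b$ carry the vectors
\[
z''_j+z'_{j+1},\qquad j=0,\dots,\ell-2.
\]
All of them follow the table. The mass that reaches the last level of the block is
$\nu=\Out z''_{\ell-1}+\In z'_{\ell-1}$.

Let $\alpha=1-e^{-2\delta}$ if $b<n$, and $\alpha=1$ if $b=n$. Define
\[
\xi=\alpha\nu,\qquad\xi'=M_{b+1}-(1-\alpha)\In z_{\ell-1},\qquad
U_b=\sum_{j=0}^{\ell-1}z_j-\alpha z''_{\ell-1}.
\]
By \eqref{eq:below} and \eqref{eq:above}, $R=Y_b-U_b\ge0$ and $\xi'\ge0$. By
\eqref{eq:div} and telescoping,
\[
\In R-\Out R=M_{b+1}-\In z_{\ell-1}+\alpha(\In z''_{\ell-1}-\Out z''_{\ell-1})
=\xi'-\xi .
\]
Let $Z_b\preceq R$ be given by Lemma~\ref{lem:short} for $(\xi,\xi')$, and set
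\[
\zeta_{b+1}=(1-\alpha)\In z'_{\ell-1}+\xi\wedge\xi'.
\]
At the last level of block $b$, execute $Q=(1-\alpha)z''_{\ell-1}+Z_b$, together with
the first step of $\zeta_{b+1}$ under the next table. Substitution gives
\[
\Out Q+\zeta_{b+1}=\nu,\qquad\In Q=M_{b+1}-\zeta_{b+1}.
\]
The first identity is balance at this level. The second shows that
$\zeta_{b+1}\le M_{b+1}$ and gives balance at the first level of block $b+1$. For $b=n$
we have $\zeta_{n+1}=0$ and $\In Q=0$, so level $0$ has only returns. We have
constructed a flow on $[0,K]$.

\emph{Step 4: accounting.} Each block uses two bands: its first $\ell-1$ levels, and
its last level. No vehicle is at a location with SoC at least $n\ell$, so those levels
can join the top band. There are at most $2n\le B$ bands, and they depend only on $K$
and $B$.

The total of the flow is the initial launches plus $\sum_{b=1}^n(U_b+Z_b)$. Since
$U_b+Z_b\preceq Y_b$, this total is $\preceq\bar x$. For $b<n$ we have
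$U_b\ge(1-\alpha)\sum_jz_j\ge e^{-6\delta}Y_b$. By \eqref{eq:cover}, every service rate
is at least $e^{-6\delta}(1-2\delta)\ge1-8\delta$ times its rate in $x$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:value}}

It is convenient to build examples on the boundary of the model. In a
\emph{degenerate instance}, $c$ and $t$ are arbitrary resources with $t_{Dj}=1$ for all
$j\in\N$, the matrix $p$ is any stochastic matrix, and $\psi_1=\psi_2=0$. Its
$\epsilon$-perturbation adds $\epsilon$ to every cost and time, sets $\psi_1=\epsilon$,
and replaces $p_{ij}$ by $(1-\epsilon)p_{ij}+\epsilon/|\N|$. The perturbed instance
satisfies all assumptions of Section~\ref{sec:model}.

\begin{lemma}[Perturbation]\label{lem:perturb}
As $\epsilon\to0$, the optimal profit converges to that of the degenerate instance, and
limit points of optimal solutions are optimal there. For any closed class of rate
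vectors, the best feasible profit in the class has limit superior at most its value in
the degenerate instance.
\end{lemma}

\begin{proof}
The total launch rate is at most $S$, so feasible solutions are uniformly bounded.
Their limit points are feasible in the degenerate instance, and the objective is
continuous. Conversely, take a feasible solution of the degenerate instance. Run its
launch rates and action proportions in the perturbed instance, returning from states
that it never visits. The resulting flows converge to it and never serve a location
with zero demand. They become feasible after scaling by $1-o(1)$. The claims follow.
\end{proof}

The class \eqref{eq:rank} and the charge-oblivious class are closed, because their
tables can be normalized to lie in compact simplices.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instance.} Put $L=K-1$, $g=2L-2$, and
$\Delta=\lfloor(L-2)/(2B+1)\rfloor\ge1$. There is a hub with demand $2BK$. Its trips end
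at the hub and pay $1$.

For $j=1,\dots,2B$ there is a chain of $j\Delta+2$ locations. Each chain location
except the last has demand $1$, directed to its successor. The last has no demand. The
first trip of chain $j$, called its \emph{gate}, pays $L-j\Delta$. Its other $j\Delta$
trips pay $2$ each.

Partially order the nodes with the hub at the bottom, each chain in its own order, and
$D$ at the top. Different chains are incomparable. Let $t_{uv}=0$ if $u\le v$ in this
order, and $t_{uv}=1$ otherwise. Transitivity gives the triangle inequality. Set
$c=(1-m_0)g\,t$ and $S=2B$. This is a degenerate instance.

\emph{Step 2: runs.} Decompose a feasible flow into paths from launch to return. Cut
the paths into \emph{runs}, starting a new run at each move of time $1$. Let $N$ be the
total rate of runs. Then $N\le2B$, and the total cost is $(1-m_0)gN$.

A run serves at most $L$ trips and visits at most one chain. If it serves no gate or
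avoids the hub, it earns at most $L+2B\Delta\le g-\Delta$. Otherwise it moves empty from
the hub at some level $k\ge2$ and then serves the gate of some chain $j$. It earns at
most
\begin{equation}\label{eq:run}
(L-k)+(L-j\Delta)+2\min\{j\Delta,k-2\}=g-|k-2-j\Delta| .
\end{equation}
Revenue $g$ is attained by launching to the hub at full charge, serving there until
level $j\Delta+2$, and then serving all of chain $j$. Doing so at unit rate for each $j$
is feasible. Hence $V^\star=2Bm_0g$, and every optimal solution has $G^\star=2Bg$.

\emph{Step 3: solutions with $B$ tables.} Call a run \emph{bad} if it earns at most
$g-\Delta/2$, and let $I$ be the rate of bad runs. Call a move from the hub into chain
$j$ at level $k$ \emph{matched} if $|k-2-j\Delta|<\Delta/2$. Each level matches at most
one chain. By Step~2, an unmatched move belongs to a bad run, and each run has at most
one such move. So unmatched moves have rate at most $I$.

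Under \eqref{eq:rank}, the rate of moves from the hub into chain $j$ at level $k$ has
the form $\sum_bA_b(k)P_b(j)$ with nonnegative factors. Let $j_b$ maximize $P_b$. The
matched rate in term $b$ is at most $P_b(j_b)\sum_kA_b(k)$, which is the rate that this
term sends to chain $j_b$. So the rate that term $b$ sends to the other chains is at
most its unmatched rate. Summing over $b$, moves from the hub into chains outside
$\{j_1,\dots,j_B\}$ have rate at most $I$.

Every run that is not bad leaves the hub and serves a gate. The gates of
$j_1,\dots,j_B$ have total demand at most $B$. Thus $N-I\le B+I$, and the profit is at
most
\[
m_0gN-\tfrac\Delta4(N-B)^+\ \le\
\max\bigl\{\tfrac12V^\star,\ V^\star-\tfrac14B\Delta\bigr\}.
\]
Finally, $g\le2(2B+1)(\Delta+1)\le12B\Delta$, so $B\Delta/4\ge G^\star/(96B)$. The loss
is at least $\min\{V^\star/2,G^\star/(96B)\}$. Lemma~\ref{lem:perturb} gives the theorem
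for all sufficiently small perturbations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Put $z=8/(\delta m)$ and $B=\lceil2z\ln z\rceil$. Then $\ln B/B\le1/z$, so
Theorem~\ref{thm:rand} and \eqref{eq:profit} give the upper bound. If instead
$B<1/(100\delta m)$, choose $m_0\in(m,1)$ with $1/(100Bm_0)>\delta$ and apply
Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obl}]
(i) Let $O(\mu)$ be the action vector that launches to and returns from each $i$ at
rate $\mu(i)$. Clipping $x$ to $[k,k+1]$ gives $O(\Out x_k)\preceq\bar x$. Summing over
$k=0,\dots,K-1$ gives $d(O(\Out\bar x))\le Kd(\bar x)$ for every resource $d$.

Let $R$ consist of the launches and returns in $\bar x$. These have equal total rates.
Lemma~\ref{lem:short}, with $(\mu,\mu')=(\Out R,\In R)$, gives a vector $Z$ without
depot actions. Put $x^\circ=\bar x-R+Z$. It has the same service as $\bar x$, and
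$x^\circ\preceq\bar x$. Moreover, $\In x^\circ=\Out x^\circ\le\Out\bar x$.

Use $x^\circ$ at every level $1,\dots,K-1$. Launch at level $K$ and return at level $0$,
both at rates $\Out x^\circ$. This flow is charge-oblivious. It serves $(K-1)F_i(x)$ at
each $i$ and uses at most $(2K-1)d(\bar x)$ of each resource. Divide it by $2K-1$.

(ii) Take the locations $1,\dots,K-1$. Each $u<K-1$ has demand $1$, directed to $u+1$
and paying $1$. The last location has no demand. Let $t=0$ on returns and on moves to a
strictly larger location, and $t=1$ on all other moves, including idling. Put $g=K-2$,
$c=(1-m_0)g\,t$, and $S=1$. Define runs as in the proof of Theorem~\ref{thm:lower}. A run
earns at most $g$, and this is attained, so $V^\star=m_0g$ and $G^\star=g$.

A charge-oblivious vehicle makes $K-1$ moves between launch and return. They cannot all
be increasing. Its path therefore contains at least two runs and at most $g$ served
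trips. Hence $V^{\rm o}\le(g/2-(1-m_0)g)^+=(V^\star-G^\star/2)^+$. Apply
Lemma~\ref{lem:perturb}.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:ext}}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Translate $x$ to $[H,K-H]$. Define $\hat y$, $y$, and the tables as in the proof of
Theorem~\ref{thm:rand}. Decompose $x$ into paths from launch to return, so that $\hat y$
is a mixture of translated paths.

Call a state $(i,k)$ \emph{live} if $0\le k\le K-e_{Di}$. Both $k$ and $k+e_{Di}$ are
nonincreasing along a path, so its live states are consecutive. Delete paths with no
live state. On the other paths, launch directly to the first live state and return
directly from the last. Drive empty any remaining trip whose service is infeasible.
These changes increase neither driving cost nor vehicle time.

The result is the flow obtained by drawing actions at rates $\hat y_k$ in live states
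and applying the safeguard. Paths translated by at most $H$ are unchanged. This flow
therefore keeps a fraction at least $1-B^{-9/2}$ of each $F_i(x)$.

Now use the same launches, but draw actions from the tables, and let $z_k$ be the
resulting rates of drawn actions. To bound $z$, give a visit of a translated path at
level $k$, with original level $s$, the weight
\[
\omega\bigl(\tfrac{k+s}2\bigr)\,e^{\rho(3K/2-k)}.
\]
By Lemma~\ref{lem:theta}, this weight lies in $[1,e^{2\rho K}]$ at live states. It is
nondecreasing along the path, since a move lowers $k$ and $(k+s)/2$ equally. By
\eqref{eq:y}, the weighted rates follow the tables. At every live state their outflow is
at least the inflow they generate plus the launches. Downward induction on $k$ shows
that they dominate $z$, so $z\le e^{2\rho K}\hat y$ at live states.

Replacing $\rho$ by $-\rho$ in the weight reverses these inequalities and gives
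$z\ge e^{-2\rho K}\hat y$. Executed moves are nonnegative linear functions of the drawn
actions and the launches. Scaling all rates by $e^{-2\rho K}$ gives the claim, since
$4\rho K+B^{-9/2}\le13B^{-3}$.
\end{proof}

\end{document}
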